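# On a Weighted Homogeneous Model: Polynomial-Time Approximation of Fixed-Degree Monotone Complementarity Problems without Solution Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem for a rational polynomial mapping that is monotone on the nonnegative orthant. All of its approximate solutions may be doubly exponentially large. For each fixed degree we give an algorithm that runs on a Turing machine in time polynomial in the input length and $\log(1/\epsilon)$. It returns either a rational certificate of strong infeasibility, or a floating-point approximation of a point whose absolute residual and relative complementarity gap are at most $\epsilon$. No scaled Lipschitz condition, regularity condition or bound on a solution is assumed. The distance to feasibility is approximated in polynomial time even when the degree, written in unary, is part of the input. The main tool is a weighted homogenization in which a regularized central path stays singly exponentially bounded along its whole length. Requiring a small absolute gap makes the task PosSLP-hard, and deciding exact feasibility is NP-hard.

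**Key words:** Monotone complementarity problem, homogeneous model, Turing complexity, unbounded solutions, infeasibility certificate.

**Running head:** A weighted homogeneous model for MCP.

## 1 Introduction

Let $K=\mathbb R^n_+$. We are concerned with the problem

$$(MCP)\qquad \text{find } (x,s)\ge 0 \text{ with } s=f(x),\quad x^Ts=0,$$

where $f$ is a polynomial mapping of degree at most $d$. It is promised to be monotone on $K$, that is, $(x-x')^T(f(x)-f(x'))\ge0$ for $x,x'\in K$. The input lists the monomials of $f$, with rational coefficients in binary and exponents in unary. Its length is $L\ge\max(n,d)$. The *distance to feasibility* is

$$\Delta=\inf\{\|s-f(x)\|:\ (x,s)\ge0\},$$

and (MCP) is *strongly infeasible* if $\Delta>0$. A *certificate* of this is a pair $a\ge0$, $\xi>0$ with $a^Tf(x)\le-\xi$ on $K$.

The class contains the Karush–Kuhn–Tucker (KKT) mapping $f(u,v)=(\nabla h_0(u)+\nabla h(u)^Tv;\,-h(u))$ of every convex polynomial program $\min\{h_0(u):h(u)\le0,\ u\ge0\}$. It also contains feasible problems without a solution (Megiddo [15]).

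Andersen and Ye [4] homogenized (MCP) by substituting $x/\tau$ for $x$. Under a scaled Lipschitz condition, their algorithm reduces the residual and the gap of the homogeneous model by a factor $\theta$ in $O(\sqrt n\log(1/\theta))$ iterations, without a big-$M$ constant. They left the treatment of unbounded asymptotic solutions open. Their bound also does not say how small $\theta$ must be before (MCP) itself is approximately solved. Take the KKT mapping of Khachiyan's example (see [17]):

$$\text{minimize } t_m\quad\text{subject to}\quad t_0\ge3,\qquad t_{i+1}\ge t_i^2\quad(0\le i<m). \tag{1}$$

Every $(x,s)\ge0$ with $\|s-f(x)\|\le1/8$ has $t_m\ge2^{2^m}$. On the path of [4] the homogeneous variables are $O(n)$, and the residual of (MCP) is proportional to $\theta/\tau$. So $\log(1/\theta)$ must be exponential in $m$.

The polynomial-time results known to us rest on singly exponential solution bounds. This applies to linear programming [12], convex quadratic programming [14] and the monotone linear complementarity problem [13]. It also applies to the closest earlier result, by Slot, Steurer and Wiedmer [21], on minimizing a convex polynomial over a polyhedron. Cutting-plane methods for monotone problems [16] take time polynomial in the logarithm of a given radius, and this logarithm is exponential for (1).

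This paper gives an algorithm that needs no such bound. The results are as follows.

- For any degree, $\Delta$ is computed within $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$. A rational certificate is found whenever $\Delta>\epsilon$ (Theorem 10).
- For fixed degree, again in polynomial time, we obtain either a certificate or, in floating point and to componentwise relative accuracy $\epsilon$, a pair $(x,s)>0$ with
$$\|s-f(x)\|\le\epsilon,\qquad x^Ts\le\epsilon(1+\|x\|). \tag{2}$$
This $x$ is relatively close to an exact solution for a mapping $f+q$ with $\|q\|\le\epsilon$ (Theorem 11).
- For fixed degree, each coordinate of a regularized central path equals a pure power of the path parameter up to a factor $2^{\mathrm{poly}(L)}$, along the whole path (Theorem 6). A point doubly exponentially far along the path can be approximated in polynomial time (Theorem 8).
- Replacing the relative gap in (2) by an absolute one is PosSLP-hard for $d=2$. Deciding exact feasibility is NP-hard for $d=3$ (Theorem 12).

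A floating-point number is a rational times $2^k$, with $k$ written in binary. Example (1) shows that some such format is necessary. The inequalities (2) concern the pair being approximated, not its rounded value.

Several ingredients have precedents. Paths combining a barrier with Tikhonov regularization appear in Zhao and Li [24] and in Cummins et al. [8]. Growth exponents along a central path underlie the tropical analysis of Allamigeon et al. [2], and Vavasis and Ye [23] separate variables into layers of different scale. Pataki and Touzov [17] find hierarchies of powers among the variables of semidefinite programs. Flags of subspaces with weighted homogeneous leading terms are used for convex functions by Schulz [20]. The proof of Theorem 10 combines facial reduction [7] with the recession properties of convex polynomials [6, 21] and an inequality of Ahmadi et al. [1].

## 2 Monotone polynomial mappings

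Except in Theorem 10, the degree $d$ is fixed. Rational data are called *short* if their length is bounded by a polynomial in $L$. A subspace is short if it has a short basis. The letter $C$ denotes numbers $2^{p(L)}$, where the polynomial $p$ depends only on $d$. The letter $c$ denotes constants depending only on $d$. Both may change from line to line. We write $e$ for the vector of ones, $e_j$ for unit vectors, and $y^{-1}$ for the componentwise inverse.

Call a polynomial mapping $g$ *reduced* if $g(0)=0$ and $\nabla g(0)$ is symmetric. We decompose

$$f(x)=b+Ax+g(x)$$

with $A$ skew-symmetric and $g$ reduced. Then $g$ is monotone on $K$. Put

$$D(x)=x^Tg(x),\qquad S=\tfrac12(\nabla g+\nabla g^T),\qquad N=\{h: S(x)h=0\text{ for all }x\}.$$

For another reduced mapping $G$ we write $D_G$, $S_G$, $N_G$. The *pull-back* $B^*g(w)=B^Tg(Bw)$ by a matrix $B$ is reduced, and it is monotone on $\{w:Bw\in K\}$. We will use the classical identity

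$$\partial_i\partial_jg_k=\partial_iS_{jk}+\partial_jS_{ik}-\partial_kS_{ij}. \tag{3}$$

It shows that $\partial_h\partial_{h'}g=0$ for $h,h'\in N$. Hence $g$ vanishes on $N$, and $S=0$ implies $g=0$.

**Lemma 1.** *Let $g$ be reduced and monotone on a closed convex cone $\mathcal K$ with nonempty interior.*

i. *$0\le D(tx)\le tD(x)$ for $x\in\mathcal K$ and $0\le t\le1$.*

ii. *If $g$ vanishes on the ray of $h\in\mathcal K$, then $h^Tg\le0$ on $\mathcal K$. If $\pm h\in N\cap\mathcal K$, then $h^Tg=0$ and $\partial_hg=0$.*

iii. *If $g$ vanishes on rays that generate $\mathcal K$, then $g=0$.*

iv. *If $h$ is interior to $\mathcal K$ and $D(h)=0$, then $h\in N$.*

**Proof.** The function $t\mapsto x^Tg(tx)$ is nondecreasing and starts at $0$. This gives (i).

For (ii), let $t\to\infty$ in $(x-th)^Tg(x)\ge0$. If $\pm h\in N\cap\mathcal K$, this yields $h^Tg=0$. Then $\nabla g\,h=2Sh-\nabla g^Th=0$.

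For (iii), let $x$ be interior. By (ii), $-g(x)$ lies in the dual cone. Since $x^Tg(x)\ge0$, we get $g(x)=0$.

For (iv), part (i) shows that the polynomial $D(th)$ is identically zero. Monotonicity then gives

$$z^Tg(th)\le D(z)-t\,h^Tg(z)\qquad(z\in\mathcal K,\ t\ge0).$$

Suppose $g(th)$ has degree at least $2$ in $t$, with leading coefficient $p$. Then $z^Tp\le0$ on $\mathcal K$ and $h^Tp=0$, which forces $p=0$. Thus $g(th)=tS(0)h$. This is zero, because $S(0)\succeq0$ and $h^TS(0)h=0$. By (ii), for $x\in\mathcal K$ the nondecreasing polynomial $t\mapsto h^Tg(x+th)$ is bounded above on $t\ge0$, and so it is constant. Therefore $h^TS(x)h=0$ and $S(x)h=0$, first on $\mathcal K$ and then everywhere. □

The next estimate is the analytic core of the paper. What matters is that its second bound is sublinear in $\lambda$.

**Lemma 2.** *Let $y,z\in K$ and $\lambda\ge1$ satisfy $\lambda^{-1}y\le z\le\lambda y$. Put $P=D(y)+D(z)$. Then*

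$$y^TS(z)y\le c\lambda P\qquad\text{and}\qquad z^Tg(y)\le c\sqrt\lambda\,P .$$

**Proof.** Let $G=(G_1,G_2)$ be a reduced mapping of degree at most $d$ in two variables $(r,t)$. Let $|G|$ be the sum of the absolute values of its coefficients. Let $\phi_1$ and $\phi_2$ be the same sums for the terms of degree at least $2$ in $G_1(0,t)$ and in $G_2(r,0)$, respectively. Put $P_G=D_G(e_1)+D_G(e_2)$. We claim that

$$|G|\le c(P_G+\phi_1+\phi_2)\quad\text{if $G$ is monotone on }\mathbb R^2_+, \tag{4}$$

$$|G|\le c(P_G+\phi_1)\quad\text{if $G$ is monotone on }\{r\ge0,\ r+t\ge0\}. \tag{5}$$

In each case the mappings form a closed cone of finite dimension. The right-hand side is continuous, nonnegative and positively homogeneous on this cone. So it suffices to show that it vanishes only at $G=0$.

In (4), $P_G=0$ gives $G_1(r,0)=G_2(0,t)=0$. The semidefinite matrix $S_G(0)$ then has zero diagonal, so it is zero. If also $\phi_1=\phi_2=0$, then $G$ vanishes on both axes, and Lemma 1(iii) applies. In (5), $e_1$ is an interior point. So $P_G=0$ gives $e_1\in N_G$ and hence $\phi_2=0$, and (4) applies.

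Now let $G$ be the pull-back of $g$ by $(r,t)\mapsto ry+tz$, so that $P_G=P$. The pull-back by $(r,t)\mapsto ry+tz/\lambda$ satisfies the hypothesis of (5). This gives $\phi_2/\lambda\le c(P+\phi_1/\lambda^2)$. The same holds with $\phi_1$ and $\phi_2$ exchanged. After enlarging $\lambda$ by a constant factor we may assume $\lambda\ge2c$. Adding the two inequalities gives $\phi_1+\phi_2\le4c\lambda P$. By (4), $y^TS(z)y=\partial_rG_1(0,1)\le c\lambda P$.

Next, $y^TS(0)y$ is a coefficient of $D(ty)$, so it is at most $cD(y)$ by Lemma 1(i). The same holds for $z$, and therefore $|y^TS(0)z|\le cP$. For $0<t\le1$, monotonicity between $y$ and $tz$ gives

$$t\,z^Tg(y)\le P-G_1(0,t)\le cP+t^2\phi_1 .$$

Take $t=\lambda^{-1/2}$. □

## 3 A weighted homogeneous model

We use the parameter $R=1/\tau\ge1$. Let $y=y(R)>0$ be the solution of

$$f(y)+y/R=R\,y^{-1}. \tag{6}$$

It exists and is unique by the sum theorem and Minty's theorem [19, Ch. 12]. Multiplying (6) by $y^T$ gives $b^Ty+D(y)+\|y\|^2/R=nR$. Monotonicity between $y$ and $e$ gives $R\sum_i1/y_i\le nR-(y-e)^T(f(e)+e/R)$. Hence

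$$\|y\|\le CR,\qquad D(y)\le CR,\qquad y_i\ge1/C. \tag{7}$$

The path is semialgebraic, so it has a Puiseux expansion at infinity [5]. In particular there are *exponents* $\alpha_i\in[0,1]$ such that $R^{-\alpha_i}y_i(R)$ has a positive limit. Put

$$F_t=\{x:\ x_i=0\text{ whenever }\alpha_i<t\}.$$

A *weighted basis* of a subspace is a basis $a_1,\dots,a_r$ with weights $\beta_j\ge0$. It defines the *filtration* $V_t=\operatorname{span}\{a_j:\beta_j\ge t\}$, $t\ge0$, and the matrix $B_R$ with columns $R^{\beta_j}a_j$. The associated model is the mapping $R^{-1}B_R^Tf(B_Rw)$. For the standard basis with unit weights this is $f(w/\tau)$, the substitution of [4].

The coefficient of $w^\kappa$ in the $i$th component of $B_R^*g$ is a constant times $R^{\beta_i+\kappa^T\beta}$. We call $\beta_i+\kappa^T\beta$ its *weight*. Let $\omega(V)$ be the largest weight of a nonzero coefficient, or $-\infty$ if there is none.

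Write $V\subseteq V'$ if $V_t\subseteq V'_t$ for all $t$. In that case $B_R=B'_RM_R$, where each entry of $M_R$ is a constant times a nonpositive power of $R$. So $\omega(V)\le\omega(V')$, and in particular $\omega(V)$ does not depend on the basis. We call $V$ *admissible* if $\omega(V)\le1$. If $g_m$ is the part of $g$ of degree $m$, admissibility implies

$$a^Tg_m(h)=0\qquad\text{for } a\in V_\gamma,\ h\in V_\beta,\ \gamma+m\beta>1. \tag{8}$$

For a real $\omega\ge\omega(V)$, the limit $G=\lim_{R\to\infty}R^{-\omega}B_R^*g$ is a reduced mapping. For $\omega=\omega(V)$ it is nonzero, and we call it the *leading mapping*. The pull-back of $G$ by $\operatorname{diag}(t^{\beta_j})$ is $t^\omega G$. Therefore $N_G$ is *graded*: with each vector it contains that vector's components of each weight.

A filtration of $\mathbb R^n$ is *adapted* if, for all $t$, we have $V_t\subseteq F_t$ and $V_t$ contains a vector that is positive on $\{i:\alpha_i\ge t\}$. In that case

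$$R^{-\alpha_i}(B_Rw)_i\ \to\ \pi_i(w):=\sum_{j:\ \beta_j=\alpha_i}(a_j)_i\,w_j .$$

The set $\{w:\pi(w)>0\}$ is nonempty, and each of its points has $B_Rw>0$ for large $R$. So $G$ is monotone on $K_\pi=\{w:\pi(w)\ge0\}$.

**Lemma 3.** *There is an admissible adapted filtration for which $B_R^{-1}y(R)$ converges.*

**Proof.** Write $y(R)=\sum_{0<\beta\le1}R^\beta p_\beta+p(R)$, with a finite sum and $p(R)$ convergent. Let $V_t=\operatorname{span}\{p_\beta:\beta\ge t\}$ for $t>0$, and $V_0=\mathbb R^n$. Then $V_t\subseteq F_t$. For large $R$ the vector $\sum_{\beta\ge t}R^\beta p_\beta$ is positive on $\{i:\alpha_i\ge t\}$. So $V$ is adapted.

Choose the basis vectors of positive weight among the $p_\beta$. There is at most one of each weight. Then $B_R^{-1}y(R)$ tends to some $\bar w$ with $\pi(\bar w)>0$, and $\bar w_j=1$ whenever $\beta_j>0$.

Suppose $\omega=\omega(V)>1$, and let $G$ be the leading mapping. By (7), $D_G(\bar w)=\lim R^{-\omega}D(y(R))=0$. Lemma 1(iv) gives $\bar w\in N_G$. Since $N_G$ is graded, it contains every $e_j$ with $\beta_j>0$. So $S_G$ has nonzero entries only in rows and columns of weight $0$, and by (3) it is affine in the variables of positive weight. Every term of $S_G$ thus comes from coefficients of weight at most $1$. But all coefficients of $G$ have weight $\omega$. Hence $S_G=0$ and $G=0$, a contradiction. □

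This filtration need not be rational. We now enlarge it to a short one by treating two weights at a time.

**Reduction at levels $\gamma>\beta\ge0$.** Start with $W'=F_\gamma$ and $W=F_\beta$, and repeat the following round.

1. Give weight $\gamma$ to a basis of $W'$, and extend it to a basis of $W$ by vectors of weight $\beta$. If this filtration is admissible, stop. *Output* $W'$ at level $\gamma$ and $W$ at level $\beta$.
2. Otherwise let $G$ be the leading mapping. For $u\in W'$ and $v\in W$, let $\iota(u,v)$ consist of the weight-$\gamma$ coordinates of $u$ and the weight-$\beta$ coordinates of $v$.
3. Replace $W'$ by $\{u:\iota(u,0)\in N_G\}$ and $W$ by $\{v:\iota(0,v)\in N_G\}$.

The new subspaces do not depend on the basis chosen.

**Lemma 4.** *The reduction stops after at most $(d+2)^2$ rounds, and its outputs are short. Every admissible adapted filtration $V$ satisfies $V_\gamma\subseteq W'$ and $V_\beta\subseteq W$.*

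**Proof.** Consider a round with largest weight $\omega>1$. Choose the basis so that the new subspaces are spanned by basis vectors. The vectors removed from $W'$ stay in $W$, with a lower weight. So a coefficient that still has weight $\omega$ involves only indices $j$ with $e_j\in N_G$. It is zero, because $G$ vanishes on $N_G$. Thus $\omega$ decreases strictly.

The possible values of $\omega$ are the numbers $p\gamma+p'\beta$ with nonnegative integers $p+p'\le d+1$. This bounds the number of rounds. Each round solves linear equations whose coefficients are those of $S_G$, so the outputs are short.

Assume that the inclusions hold before a round. Take $u\in V_\gamma$ and $v\in V_\beta$ that are positive on the coordinates of $F_\gamma$ and $F_\beta$, respectively. Such vectors span $V_\gamma$ and $V_\beta$.

For any $u'\in W'$ and $v'\in W$, the coordinates of $R^\gamma u'+R^\beta v'$ with respect to $B_R$ tend to $\iota(u',v')$. Hence $G$ is monotone on the polyhedral cone $\iota(W'\cap K,\,W\cap K)$. The linear mapping $\iota$ is onto, so $\iota(u,v)$ is interior to this cone.

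Admissibility of $V$ gives $D(R^\gamma u+R^\beta v)=O(R)$, and so $D_G(\iota(u,v))=0$. By Lemma 1(iv) and gradedness, both $\iota(u,0)$ and $\iota(0,v)$ lie in $N_G$. The inclusions are therefore preserved. □

The outputs depend only on $F_\gamma$, $F_\beta$, and the ordering of the numbers $p\gamma+p'\beta$ and $1$. So there are only $O(n^2)$ distinct outputs.

**Lemma 5.** *Let $\Gamma\subseteq[0,\infty)$ contain $0$ and meet every open interval of length $\zeta$ in $(0,\infty)$. Perform the reduction for all $\gamma>\beta$ in $\Gamma$. Let $U_t$ be the intersection of the outputs at levels less than $t$, with $U_0=\mathbb R^n$. Then:*

i. *$U$ is a filtration containing every admissible adapted filtration, and $U_t\subseteq F_{t-\zeta}$.*

ii. *$U$ has a weighted basis of short vectors in $K$.*

iii. *$\omega(U)\le1+(d+1)\zeta$.*

*For $\Gamma=[0,\infty)$, $U$ is the greatest admissible adapted filtration.*

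**Proof.** An output enters $U_t$ exactly when $t$ exceeds the infimum of its levels. So $U$ is a filtration, and its weights are among these infima. The rest of (i) follows from Lemma 4 and the fact that an output at level $\gamma$ lies in $F_\gamma$.

For (ii), let $t>0$. Pick $t_0\in\Gamma$ with $t_0<t$ such that every output entering $U_t$ occurs at a level at most $t_0$. For the filtration $V$ of Lemma 3 we have $V_{t_0}\subseteq U_t\subseteq F_{t_0}$. Hence the short subspace $U_t$ is spanned by $U_t\cap K$, and linear programming gives a short basis of it in $K$. Select vectors from these bases, starting with the smallest subspace.

For (iii), use this basis. For each $j$ pick $\gamma_j\in\Gamma$ with $\beta_j-\zeta\le\gamma_j<\beta_j$, or $\gamma_j=0$ if $\beta_j=0$. Then $a_j$ lies in every output at level $\gamma_j$. For level $0$ this holds because those outputs contain $V_0=\mathbb R^n$. Apply (8) to a reduction whose levels include $\gamma_i$ and $\gamma_j$. It gives

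$$a_i^Tg_m(a_j)=0\qquad\text{whenever }\beta_i+m\beta_j>1+(d+1)\zeta .$$

If (iii) failed, the leading mapping would therefore vanish on all coordinate axes. It is monotone on $\mathbb R^n_+$, since $a_j\in K$. By Lemma 1(iii) it would be zero, which is impossible.

For $\Gamma=[0,\infty)$, let $\zeta\to0$ in (i) and (iii). □

## 4 Central path of the weighted model

From now on $V$ is the greatest admissible adapted filtration, with a weighted basis of short vectors $a_j\in K$. The coefficients of $R^{-1}B_R^*g$ are at most $C$ in absolute value for all $R\ge1$.

Distinct exponents can differ by exponentially little, as they do for (1). The lower terms of the Puiseux expansion then become negligible only when $R$ is doubly exponential. Nevertheless, the following bounds hold on the whole path.

**Theorem 6.** *Let $d$ be fixed. For every $R\ge1$,*

$$C^{-1}R^{\alpha_i}\le y_i(R)\le CR^{\alpha_i}\quad(1\le i\le n)\qquad\text{and}\qquad\|B_R^{-1}y(R)\|\le C .$$

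**Proof.** For each $j$ and each multi-index $\kappa$ with $|\kappa|<d$, let $\ell(x)$ be the coefficient of $w^\kappa$ in $a_j^TS(B_1w)x$. Give this short linear form the level $\beta_\ell=1-\beta_j-\kappa^T\beta$. By admissibility, $\ell(a_l)=0$ when $\beta_l>\beta_\ell$. Hence

$$R^{-\beta_\ell}\ell(B_Rw)\ \to\ \bar\ell(w):=\sum_{l:\ \beta_l=\beta_\ell}\ell(a_l)w_l .$$

The common kernel of the $\bar\ell$ is $N_G$, where $G=\lim R^{-1}B_R^*g$. We add the $n$ coordinate forms to this family, each with level $1$. Forms are identified with vectors.

*Step 1: the forms $\bar\ell$ and $\pi_i$ have no common nonzero null vector.* Otherwise there is one of a single weight $\beta$. After a change of basis within that weight, used in this step only, it is $e_j$.

Since $\pi(e_j)=0$, we have $a_j\in F_{\beta'}$ for some $\beta'>\beta$. Also $\pm e_j\in N_G\cap K_\pi$, so Lemma 1(ii) gives $G_j=0$ and $\partial_jG=0$. Every nonzero coefficient involving the index $j$ therefore has weight less than $1$. Raising $\beta_j$ slightly gives a larger admissible adapted filtration, a contradiction.

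*Step 2: linear equations for large $R$.* By Lemma 3 and the maximality of $V$, $B_R^{-1}y(R)$ tends to some $\bar w$ with $\pi(\bar w)>0$. By Lemma 1(ii), $h^TG(\bar w)\le0$ for all $h\in N_G\cap K_\pi$. Farkas' lemma gives

$$G(\bar w)=\sum_\ell\bar\xi_\ell\,\bar\ell-\sum_i\bar\chi_i\pi_i,\qquad\bar\chi\ge0 .$$

By Step 1, the right-hand side is a surjective linear function of $(\bar\xi,\bar\chi)$. Since $R^{-1}B_R^Tg(y(R))\to G(\bar w)$, there are $(\xi',\chi')\to(\bar\xi,\bar\chi)$ such that, for large $R$,

$$g(y(R))=\sum_\ell\xi'_\ell R^{1-\beta_\ell}\ell-\sum_i\chi'_iR^{1-\alpha_i}e_i .$$

Substitute this into (6), and express the bounded vector $b+y/R$ by the coordinate forms. With $z=y(R)$ and $s_i=R/y_i+\chi_i'R^{1-\alpha_i}$, we obtain a point of the short subspace

$$\mathcal P=\Big\{(z,s,\xi,u):\ Az=s-\sum_\ell\xi_\ell\,\ell,\quad z=B_1u\Big\}.$$

Assign the exponents $\alpha_i$, $1-\alpha_i$, $1-\beta_\ell$, $\beta_j$ to the coordinates $z_i$, $s_i$, $\xi_\ell$, $u_j$. Denote the exponent of coordinate $k$ by $\varrho_k$. Coordinate $k$ of our point is $O(R^{\varrho_k})$. The coordinates of $z$ and $s$ are positive and of exactly this order. The implied constants are not controlled so far.

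*Step 3: a comparison point for every $R\ge1$.* Each vector of $\mathcal P$ is a sum of at most $\dim\mathcal P$ support-minimal vectors of $\mathcal P$ whose signs conform to its own [18]. Up to scaling there are finitely many support-minimal vectors. By Cramer's rule, the ratios of their nonzero entries are at most $C$ in absolute value.

Fix a coordinate $k$ of $z$ or $s$. Along some sequence $R\to\infty$, positive multiples of one support-minimal vector $v^k$ supply a fixed fraction of that coordinate. Normalize $v^k_k=1$. Conformity shows that the $z$ and $s$ parts of $v^k$ are nonnegative. It also shows that $\varrho_l\ge\varrho_k$ for every $l$ in the support of $v^k$.

Consequently, for every $R\ge1$, the point $(z,s,\xi,u)=\sum_kR^{\varrho_k}v^k$ of $\mathcal P$ satisfies

$$R^{\alpha_i}\le z_i\le CR^{\alpha_i},\quad s_i\ge R^{1-\alpha_i},\quad|\xi_\ell|\le CR^{1-\beta_\ell},\quad|u_j|\le CR^{\beta_j}. \tag{9}$$

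The last bound gives $\|B_R^{-1}z\|\le C$, and so $D(z)\le CR$.

*Step 4: comparison with the path.* Fix $R\ge1$ and $y=y(R)$. Let $\lambda$ be the largest of the numbers $y_i/R^{\alpha_i}$ and $R^{\alpha_i}/y_i$. The identity $z^TAy+y^TAz=0$ reads

$$R\sum_i z_i/y_i+y^Ts=z^T(b+y/R)+z^Tg(y)+\sum_\ell\xi_\ell\,\ell(y). \tag{10}$$

By (9), the left-hand side is at least $\lambda R$. By (7) and (9), the first term on the right is at most $CR$. By Lemma 2, the second is at most $C\sqrt\lambda R$.

To bound the third term, let $w\in[1,2]^n$ and $x=B_Rw$. The basis is adapted, short and nonnegative, so $C^{-1}R^{\alpha_i}\le x_i\le CR^{\alpha_i}$. Also $D(x)\le CR$. Lemma 2 gives $y^TS(x)y\le C\lambda R$, and admissibility gives $R^{2\beta_j}a_j^TS(x)a_j\le CR$. As $S(x)\succeq0$,

$$|R^{\beta_j}a_j^TS(B_Rw)y|\le C\sqrt\lambda R\qquad\text{for all }w\in[1,2]^n .$$

By interpolation, the coefficients of this polynomial in $w$ obey a bound of the same form. They are the numbers $R^{1-\beta_\ell}\ell(y)$. Thus

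$$|\ell(y)|\le C\sqrt\lambda\,R^{\beta_\ell}, \tag{11}$$

and by (7) this also holds for the coordinate forms. Now (10) gives $\lambda\le C\sqrt\lambda$. So $\lambda\le C$, which is the first assertion.

*Step 5: the second assertion.* Write $y=\sum_j\upsilon_ja_j$ and fix a weight $\beta$. Consider the forms $\ell$ of level $\beta$, together with the coordinates $x_i$ for which $\alpha_i=\beta$. They vanish on the $a_j$ of weight greater than $\beta$. By (11) and $\lambda\le C$, their values at $y$ are at most $CR^\beta$ in absolute value. By Step 1, they are jointly injective on the span of the $a_j$ of weight $\beta$. Since they are short,

$$\max_{\beta_j=\beta}|\upsilon_j|\le C\Big(R^\beta+\sum_{\beta_j<\beta}|\upsilon_j|\Big).$$

Induction over the at most $n$ weights gives $|\upsilon_j|\le CR^{\beta_j}$. □

## 5 Computing points of the path

The exponents are not known in advance. Approximate exponents let us reach a distant point of the path, and Theorem 6 turns that point into better exponents.

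**Lemma 7.** *Suppose we are given rationals $\hat\alpha_i$ and $\eta>0$ with $|\hat\alpha_i-\alpha_i|\le\eta$, an integer $k\ge0$, and a rational $\delta\in(0,1)$. Then $y(2^k)$ can be computed in floating point, with componentwise relative error $\delta$, in time polynomial in $k\eta$ and the total length of the data.*

**Proof.** Let $R=2^k$. The letter $M$ denotes computable bounds whose logarithms are polynomial in $L$ and $k\eta$.

*Scaling.* Apply Lemma 5 with

$$\Gamma=\{0\}\cup\{t>0:\ |t-\hat\alpha_i|>\eta\text{ for all }i\},\qquad\zeta=(2n+1)\eta .$$

For $t\in\Gamma$ the subspace $F_t$ is known. The reduction is constant on each cell of an arrangement of $O(n)$ lines in the $(\gamma,\beta)$-plane. So we can compute $U$ and its weighted basis $(a_j,\beta_j)$.

Let $B$ have the columns $2^{\lceil k\beta_j\rceil}a_j$, and let $P=\operatorname{diag}(2^{-\lceil k\hat\alpha_i\rceil})B$. With $y=Bw$, equation (6) becomes $\tilde Aw+H(w)=0$, where

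$$\tilde A=R^{-1}B^TAB,\qquad H(w)=R^{-1}B^T\big(b+g(Bw)+Bw/R\big)-P^T(Pw)^{-1}.$$

By Lemma 5, the entries of $P$ and the coefficients of the polynomial part of $H$ are at most $M$ in absolute value. Each is a sum of at most two terms, each a short rational times a power of two. They can therefore be rounded to any absolute accuracy in polynomial time.

Let $w^*$ be the solution, $p^*=Pw^*$ and $r^*=\tilde Aw^*=-H(w^*)$. Theorem 6 and $V\subseteq U$ give

$$\|(w^*;r^*)\|\le M,\qquad M^{-1}\le p_i^*\le M .$$

It suffices to approximate $p^*$.

*The skew part.* The matrix $\tilde A$ may be huge. We replace it by $A_\rho=\tilde A(I+\rho\tilde A)^{-1}$, which is monotone and has norm at most $1/\rho$.

Let $w'$ be the zero of $\Psi=A_\rho+H+\rho I$ in $\{w:Pw>0\}$. It exists for the same reason as $y(R)$. Put $p'=Pw'$ and $r'=A_\rho w'$. Since $r'-r^*=\tilde A(w'-\rho r'-w^*)$, we have $(w'-w^*)^T(r'-r^*)=\rho\,r'^T(r'-r^*)$. With $v'=(w';r')$ and $v^*=(w^*;r^*)$, it follows that

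$$\sum_i\frac{(p_i'-p_i^*)^2}{p_i'p_i^*}\le(w'-w^*)^T(H(w')-H(w^*))=\rho\,v'^T(v^*-v')\le\frac{\rho M^2}4 .$$

Hence $\|w'\|\le M$. For $\rho=(\delta/4M)^2$ we get $|p_i'/p_i^*-1|\le\delta/4$.

It remains to compute $A_\rho$. The graph of $\tilde A$ is the image of a short subspace of $\mathbb R^{2n}$ under a diagonal matrix of powers of two. Order the coordinates by decreasing diagonal entry, and take the reduced echelon basis of the short subspace. Apply the diagonal matrix, and divide each vector by its pivot.

The result is a basis $(X;Y)$ of the graph whose entries are at most $C$ in absolute value and which contains an identity submatrix. We have $A_\rho=Y(X+\rho Y)^{-1}$, and skew-symmetry gives

$$\|(X+\rho Y)h\|^2=\|Xh\|^2+\rho^2\|Yh\|^2\ge\rho^2\|h\|^2 .$$

So rounding $X$ and $Y$ yields $A_\rho$ to any absolute accuracy.

*Solving the equation.* The mapping $\Psi$ is $\rho$-strongly monotone. On $\Omega=\{w:\|w\|\le2M,\ Pw\ge e/(4M)\}$ it has a Lipschitz constant $\Lambda\ge1$ of polynomial length. Run the central-cut ellipsoid method [10], with a tolerance $\vartheta>0$.

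At a center $w$ with $\|w\|>2M$, or with a rounded value of $(Pw)_i$ below $1/(3M)$, cut by that constraint. At any other center we have $w\in\Omega$, and we compute $\psi$ with $\|\psi-\Psi(w)\|\le\rho\vartheta/(4\Lambda)$. If $\|\psi\|\le\vartheta$, stop; then $\|w-w'\|\le2\vartheta/\rho$. Otherwise

$$\|w-w'\|\ge\vartheta/(2\Lambda)\qquad\text{and}\qquad\psi^T(w-w')\ge\rho\|w-w'\|^2/2,$$

and we cut by $\psi$.

Every cut retains a ball about $w'$ whose radius has polynomial length. So the method stops after polynomially many steps. A suitable $\vartheta$ of polynomial length makes the rounded value of $Pw$ a relative $\delta$-approximation of $p^*$. □

**Theorem 8.** *Let $d$ be fixed. For every integer $k\ge0$, the point $y(2^k)$ can be computed in floating point, with componentwise relative error $\delta$, in time polynomial in $L$, $\log(k+2)$ and $\log(1/\delta)$.*

**Proof.** Let $c_0=\lceil\log_2C\rceil+2$, with $C$ from Theorem 6. Start with $\hat\alpha=0$ and $\eta=1$.

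Given $(\hat\alpha,\eta)$, apply Lemma 7 with $k'=2c_0/\eta$ and accuracy $1/2$, obtaining $\tilde y$. Here $k'\eta=2c_0$ is polynomial in $L$. By Theorem 6,

$$\big|\lfloor\log_2\tilde y_i\rfloor-k'\alpha_i\big|\le c_0 .$$

So the new estimates $\hat\alpha_i=\lfloor\log_2\tilde y_i\rfloor/k'$ have error at most $\eta/2$, and we halve $\eta$. After $O(\log(k+2))$ rounds we have $k\eta\le1$. One more application of Lemma 7 gives $y(2^k)$. □

Each round squares $R$, whereas a short path-following step multiplies it by $1+O(1/\sqrt n)$.

## 6 The algorithm for (MCP)

Let $x_R$ be the unique solution of the complementarity problem for $f(x)+x/R$, and put $q_R=x_R/R$. Thus $x_R$ is an exact solution for the mapping $f+q_R$. For $a\ge0$ let

$$\sigma(a)=\sup_{x\in K}a^Tf(x).$$

The following facts about Tikhonov regularization are standard (see [9]).

**Lemma 9.**

i. *If $(x,s)\ge0$ and $q=s-f(x)$, then $q_R^T(q_R-q)\le x^T(s+q_R-q)/R$.*

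ii. *$\|q_R\|\le\|b\|$ and $\|q_{2R}\|\ge\|q_R\|/2$.*

iii. *$\min\{\sigma(a):a\ge0,\ \|a\|\le1\}=-\Delta$.*

**Proof.** Monotonicity and complementarity give $(x_R-x)^T(q_R-q)\le x^Ts$. This is (i).

Taking $x=s=0$ gives $\|q_R\|\le\|b\|$. Taking $x=x_{2R}$ and $q=q_{2R}$ gives $(x_R-x_{2R})^T(2x_R-x_{2R})\le0$. Hence $\|x_{2R}\|\ge\|x_R\|$, which proves (ii).

By (i), a limit point $q^*\ge0$ of $q_R$ as $R\to\infty$ satisfies $q^{*T}(s-f(x))\ge\|q^*\|^2$ for all $(x,s)\ge0$. It is itself a limit of such residuals. So $\|q^*\|=\Delta$ and $\sigma(q^*)\le-\Delta^2$. Conversely, $a^Tf(x)\ge-\|a\|\,\|s-f(x)\|$ for all $a,s\ge0$. This proves (iii). □

### 6.1 The certificate

**Theorem 10.** *Let the degree be part of the input, with exponents in unary. In time polynomial in $L$ and $\log(1/\epsilon)$ one can compute rational $a\ge0$ and $\xi\ge0$ such that*

$$\|a\|\le1,\qquad a^Tf(x)\le-\xi\ \text{ on }K,\qquad\Delta-\epsilon\le\xi\le\Delta .$$

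**Proof.** In this proof the polynomials implicit in "short" and in $C$ do not depend on $d$.

*Convexity.* Suppose $\sigma(a)<\infty$. For $x\in K$, the nondecreasing polynomial $t\mapsto a^Tf(x+ta)$ is bounded above on $t\ge0$, and so it is constant. Hence $a\in N\cap K$. The subspace $N$ is computed from the monomials of $S$.

For $a\in N\cap K$ put $\varphi_a=-a^Tg$. By (3), $\nabla^2\varphi_a=\partial_aS$ and $S(x+ta)=S(x)+t\,\partial_aS(x)$. So $\varphi_a$ is convex on $K$. Both $\varphi_a$ and its gradient vanish at $0$. The matrix

$$Q_a=\int_{[0,1]^n}\nabla^2\varphi_a(u)\,du\succeq0$$

depends linearly on $a$, with short coefficients. Let $\Pi_a$ be the orthogonal projector onto its range. If $Q_ah=0$, then $\nabla^2\varphi_a\,h\equiv0$, and so $\partial_h\varphi_a\equiv0$. Thus $\varphi_a(x)$ depends only on $\Pi_ax$.

For $x,u\in K$, apply Markov's inequality twice to $\varphi_a$ minus its tangent at $u$, on the segment from $u$ to $x$. This gives the inequality of [1],

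$$\varphi_a(x)\ge\varphi_a(u)+\nabla\varphi_a(u)^T(x-u)+(4d^4)^{-1}(x-u)^T\nabla^2\varphi_a(u)(x-u).$$

Averaging over $u\in[0,1]^n$ gives, for $\|a\|\le1$,

$$\varphi_a(x)\ge C^{-1}x^TQ_ax-C(1+\|\Pi_ax\|). \tag{12}$$

*The domain of $\sigma$.* Let $\Phi$ be a face of $N\cap K$ containing $\operatorname{dom}\sigma$. Initially $\Phi=N\cap K$. All relative interior points $a$ of $\Phi$ give the same range $E$ of $Q_a$, and $E$ contains the ranges for the other points of $\Phi$.

For $a\in\Phi$ and $x\in K\cap E^\perp$ we have $a^Tf(tx)=a^Tb-t\,x^TAa$. Farkas' lemma therefore gives

$$\operatorname{dom}\sigma\subseteq\mathcal C:=\{a\in\Phi:\ Aa\in K+E\}.$$

Replace $\Phi$ by the smallest face containing $\mathcal C$, and repeat. Each face is specified by a set of vanishing coordinates, so the data stay short. After at most $n+1$ rounds, $\mathcal C$ contains a short relative interior point $a_0$ of $\Phi$ with $\|a_0\|\le1$. Let $\Pi$ be the projector onto the final $E$.

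*A bounded problem.* For $0<\theta\le1$ let

$$\mathcal A=\theta a_0+(1-\theta)\{a\in\mathcal C:\|a\|\le1\}.$$

Every $a\in\mathcal A$ has $Q_a\succeq\theta\Pi/C$. Taking a basic solution, we can write $Aa=s+p$ with $s\ge0$, $p\in E$ and $\|p\|\le C$. Then

$$a^Tf(x)=a^Tb-s^Tx-p^Tx-\varphi_a(x).$$

By (12), any $x\in K$ with $a^Tf(x)\ge a^Tb$ has $\|\Pi x\|\le C/\theta$. Replace $x$ by a basic optimal solution of $\min\{s^Tx':x'\ge0,\ \Pi x'=\Pi x\}$. This does not decrease $a^Tf$, and the new point has norm at most $C/\theta$.

So on $\mathcal A$, $\sigma(a)$ is the maximum of the concave function $a^Tf$ over the box $[0,C/\theta]^n$. The case $\theta=1$ gives $\sigma(a_0)\le C$. Convexity and Lemma 9(iii) then give $\min_{\mathcal A}\sigma\le-\Delta+C\theta$. Choose $\theta$ with $C\theta\le\epsilon/2$.

The ellipsoid method [10] evaluates the box maximum to any accuracy. As a function of $a$, this maximum is convex, with a Lipschitz constant of polynomial length. Within its affine hull, $\mathcal A$ contains a known ball whose radius has polynomial length. A second use of the ellipsoid method thus yields a rational $a\in\mathcal A$ and a rational $\xi$ with $\sigma(a)\le-\xi\le-\Delta+\epsilon$. If $\xi<0$, return $a=0$ and $\xi=0$ instead. Lemma 9(iii) gives $\xi\le\Delta$. □

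### 6.2 The solution

**Theorem 11.** *Let $d$ be fixed. Let $f$ be a rational polynomial mapping of degree at most $d$ that is monotone on $K$, and let $0<\epsilon<1$. In time polynomial in $L$ and $\log(1/\epsilon)$, a deterministic Turing machine computes one of the following.*

i. *A rational certificate of strong infeasibility.*

ii. *Floating-point approximations, with componentwise relative error at most $\epsilon$, of a pair $(x,s)>0$ satisfying (2). In this case there are also a vector $q$ with $\|q\|\le\epsilon$ and an exact solution $x^*$ of the complementarity problem for $f+q$ such that $\|x-x^*\|\le\epsilon(1+\|x^*\|)$.*

**Proof.** We may assume that $\epsilon$ is a power of two. Apply Theorem 10 with tolerance $\epsilon/16$. If $\xi>0$, we have (i).

Otherwise $\Delta\le\epsilon/16$, and the set $\{(x,s)\ge0:\|s-f(x)\|^2\le\epsilon^2/64\}$ is nonempty. A nonempty subset of $\mathbb R^{2n}$ defined by polynomial inequalities of degree at most $2d$ and total length $L'$ contains a point of norm at most $2^{L'(2d)^{O(n)}}$ [5, Ch. 13]. Insert such a point into Lemma 9(i). We obtain an explicit integer $\bar k$ of polynomial length such that $\|q_R\|\le\epsilon/4$ for $R=2^{\bar k}$.

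Let $\nu=\epsilon^2/(100n)$. Let $y_R$ be $\nu$ times the solution of (6) for the mapping $f(\nu x)/\nu$, and put $s_R=\nu^2R\,y_R^{-1}$. Then

$$s_R-f(y_R)=y_R/R,\qquad y_R^Ts_R=n\nu^2R .$$

Strong monotonicity of $f(x)+x/R$ gives $\|y_R-x_R\|^2/R\le y_R^Ts_R$. Hence

$$\|y_R-x_R\|\le\epsilon^2R/100,\qquad y_R^Ts_R\le\epsilon^2R/100. \tag{13}$$

By Theorem 8, (13) and Lemma 9(ii), for any $0\le k\le\bar k$ we can compute in polynomial time a number $r(k)$ within $\epsilon/50$ of $\|q_{2^k}\|$. We have $r(\bar k)\le\epsilon/2$. Bisection therefore finds a $k$ with $r(k)\le\epsilon/2$ such that either $k=0$ or $r(k-1)>\epsilon/2$.

Put $R=2^k$. Then $\|q_R\|\le0.52\epsilon$, and $\|y_R\|/R\le0.53\epsilon$. By Lemma 9(ii), either $R=1$ or $\|q_R\|\ge0.24\epsilon$. In both cases

$$\epsilon R\le5\big(1+\min(\|x_R\|,\|y_R\|)\big).$$

Together with (13), this shows that $(x,s)=(y_R,s_R)$, $x^*=x_R$ and $q=q_R$ have the properties in (ii). Theorem 8 supplies the approximations. □

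If (MCP) is not strongly infeasible, the outcome is always (ii). This includes the problems that are neither solvable nor strongly infeasible, for which the model of [4] has $\tau^*=\kappa^*=0$.

## 7 Limits on the tolerances

PosSLP is the problem of deciding whether an integer, given by a circuit over $\{+,-,\times\}$ with input $1$, is positive [3]. It is not known to be in P. The proof of (i) below adapts a construction of Tarasov and Vyalyi [22] so that it tolerates absolute errors.

**Theorem 12.**

i. *For solvable problems with $d=2$, it is PosSLP-hard to approximate, with componentwise relative error $1/8$, some pair $(x,s)\ge0$ with $\|s-f(x)\|\le1/8$ and $x^Ts\le1/8$.*

ii. *For $d=3$, it is NP-hard to decide whether $f(x)\ge0$ for some $x\ge0$.*

**Proof.** For (i), replace the integer $I$ by $2I-1$, so that it is nonzero. Using multiplications by $1$, arrange the circuit in layers $0,\dots,k$ with $k\ge1$. Each gate is then a signed sum of at most two products of two gates of the previous layer. Starting from $1=2-1$, apply the identity

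$$2(p-p')(r-r')=(p+r)^2+(p'+r')^2-(p+r')^2-(p'+r)^2 .$$

It represents $2^{2^j-1}$ times each gate of layer $j$ as a difference of two positive integers, which we call nodes. Each node beyond layer $0$ is a sum of squares of sums of nodes of the previous layer. All nodes are at most $2^{2^{k+3}}$. We must compare two distinct nodes of layer $k$, with formulas $P_1$ and $P_2$. Discard the nodes on which these do not depend.

Form a convex program with the constraints of (1) and one variable for each node of layers $0,\dots,k-1$. The two variables of layer $0$ are at least $2t_m$ and $t_m$. Every other node variable is at least its formula. Minimize a further variable $z$ subject to $z\ge P_1$ and $z\ge P_2$, with multipliers $v_1$ and $v_2$. The minimum is attained and Slater's condition holds. So the complementarity problem for the KKT mapping, which is quadratic, is solvable.

A pair as in (i) is primal and dual feasible, with gap at most $1/8$, for a program whose costs and right-hand sides are shifted by $s-f(x)$. Let $\vartheta\in[7/8,9/8]$ be the shifted cost of $z$. Then $v_1+v_2\le\vartheta$.

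Make the shifted constraints tight one after another, except the last two. This gives $t_m=T\ge2^{2^m}$, and a node $p$ of layer $j$ takes the value $pT^{2^j}(1+O(2^j/T))$. Let $Z_1$ and $Z_2$ be the resulting values of $P_1$ and $P_2$. For a suitable polynomially bounded $m$, they are ordered as the two nodes are, say $Z_1>Z_2$, and $Z_1-Z_2\ge24n\sqrt{Z_1}$.

At a feasible point all variables other than $z$ are at most $2\sqrt z$. So its cost is at least $\vartheta Z_1-n\sqrt{Z_1}$. At the tight point with $z=Z_2$, the Lagrangian is at most $\vartheta Z_2+v_1(Z_1-Z_2)+n\sqrt{Z_1}$. By convexity and dual feasibility, the Lagrangian on the orthant is at least the primal cost minus the gap. Hence

$$(\vartheta-v_1)(Z_1-Z_2)\le3n\sqrt{Z_1}.$$

It follows that $v_1\ge3/4$ and $v_2\le1/8$. So the approximate multipliers reveal the larger node.

For (ii), it is NP-hard to decide whether a quadratic $p$ is nonnegative at some $v\in[0,1]^k$, since this includes maximum cut [11]. For a sufficiently large short $M$, the function

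$$h_0(u,v)=(u-1)p(v)+M\big(1+(u-1)^2+\|v\|^2\big)^2$$

is convex. Take the KKT mapping $f$ for minimizing $h_0$ subject to $(u-1)^2\le0$ and $v\le e$.

The conditions $f\ge0$ force $u=1$ and $v\le e$. The $u$-component of $f$ is then $p(v)$. The $v$-components can be made nonnegative by increasing the multipliers of $v\le e$. So the problem is feasible exactly when $p\ge0$ somewhere on the cube. □

## 8 Conclusion

A single homogenizing variable scales all directions alike. For a polynomial mapping of fixed degree that is monotone on the orthant, there is a canonical way to scale different directions by different powers of that variable. In these coordinates the regularized central path is singly exponentially bounded along its whole length. This gives an approximate solution in the sense of (2), or an exact infeasibility certificate, in polynomial time, however large the solutions are.

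The algorithm uses the ellipsoid method, and the exponent of its running time grows with the degree. We do not claim that it is practical. It remains open whether Theorem 11, like Theorem 10, holds when the degree is part of the input, and whether it extends to mappings with logarithmic terms, such as those of entropy problems.
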